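# An accelerated Bregman proximal point method with backtracking for unbalanced optimal transport and its exact convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang, Liu and Cui proposed an accelerated entropic proximal point method, AIBPUOT, for unbalanced optimal transport (UOT). Their proof of acceleration needs a triangle scaling exponent $\gamma>1$, which the Kullback–Leibler divergence does not have, so the guaranteed rate remained $O(1/N)$. We run the same recursion with $\gamma=2$, a relative inner tolerance and a backtracking rule, and determine its rate for every fixed proximal parameter. Uniformly over instances of a given size with bounded data, the objective error is $O(\log^2N/N^2)$, which is sharp up to the logarithms. On each fixed instance the error decays geometrically if a strictly complementary solution exists, and has exact order $1/N^4$ otherwise. The solution need not be unique, and on each instance an iteration costs a bounded number of Scaling sweeps. The rates hold for a class of smooth composite problems on the nonnegative orthant. In particular, an accelerated Blahut–Arimoto iteration has error $O(1/N^4)$ on every fixed finite channel.

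## 1 Introduction

Optimal transport compares two distributions through the cheapest way of moving one onto the other. Its unbalanced form replaces the marginal constraints by penalties, so that mass may be created or destroyed. We study the discrete problem

$$\min_{P\ge0}\ f(P)=\langle C,P\rangle+\lambda_1\mathrm{KL}(P\mathbf 1_m\mid a)+\lambda_2\mathrm{KL}(P^T\mathbf 1_n\mid b),\tag{1.1}$$

where $a,b$ are positive vectors, $C\in\mathbb R_+^{n\times m}$, $0<\lambda_1,\lambda_2<\infty$, and $\mathrm{KL}(x\mid y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$.

The Scaling algorithm [2] solves an entropic regularization of (1.1), and it becomes slow and unstable as the regularization is removed. Following [3, 4], Chen, Wang, Liu and Cui [1] use it inside a proximal point method with a fixed, moderate parameter $\beta$. They prove the rate $O(1/N)$ for this method, IBPUOT. They also propose an accelerated version, AIBPUOT:

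$$
\begin{aligned}
Y^k&=(1-\theta_k)P^k+\theta_kZ^k,\\
P^{k+1}&\approx\operatorname*{argmin}_{P\ge0}\ f(P)+\beta\,\mathrm{KL}(P\mid Y^k),\\
Z^{k+1}&=Z^k\odot(P^{k+1}/Y^k)^{\theta_k^{1-\gamma}/\tau}.
\end{aligned}\tag{1.2}
$$

Its rate is $O(1/N^\gamma)$ if the divergence has the triangle scaling property of [5] with exponent $\gamma$ and constant $\tau$. As [1] points out, the KL divergence only allows $\gamma=1$. The experiments there take $\gamma>1$ anyway and double $\tau$ whenever the exponent in (1.2) exceeds 8. They show a clear speedup. This leaves open whether (1.2) can improve the order of convergence, and by how much.

General theory does not settle the question. Over all relatively smooth objectives, acceleration is impossible for general kernels [6] and also for the entropy [7]. The gain adaptation of Hanzely, Richtárik and Xiao [5] certifies a rate $1/N^2$ after the run, provided that the observed gains stay bounded. Interior gradient methods [8] reach $1/N^2$ for Lipschitz gradients. Their iterates are weighted averages, so with the usual weights they cannot do better when some reduced cost is positive. For unaccelerated entropic methods, convergence of the iterates at the slow order $1/N$ in degenerate cases was analyzed for channel capacity in [9] and for the obstacle problem in [10].

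We keep (1.2) with $\gamma=2$. We choose $\tau$ by backtracking, keep the exponent at least 1, and stop the inner loop by a relative criterion. The contributions are as follows, for every $\beta>0$.

- **A uniform accelerated rate.** The error is $O(\log^2N/N^2)$. The constant depends only on $n,m,\beta,\lambda_1,\lambda_2$ and bounds on $C,\log a,\log b$. The dimension-free $O(1/N)$ guarantee is kept as well (Theorem 3.4).
- **The exact rate on each instance.** The accepted values of $\tau$ stay bounded, the plans converge to the optimal plan of maximal entropy, and the error is $O(1/N^4)$. The error decays geometrically if a strictly complementary solution exists, and has exact order $1/N^4$ otherwise (Theorem 4.3). These constants depend on the instance.
- **Sharpness, and the role of backtracking.** The uniform rate is sharp up to the logarithms. With exact proximal steps, a capped exponent gives at best order $1/N$ uniformly and $1/N^2$ on degenerate instances. With $\gamma>1$ and any constant $\tau$, the estimate of [1, Theorem 4.4] fails (Section 5).

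Backtracking on $\tau$ is taken from [5], and relative error criteria from Solodov and Svaiter [11]. The first energy below is the usual one [1, 4]. Multiplying such an energy by a further power of time is an idea from the Euclidean setting [12, 13], where quartic growth and sufficient friction also give the exponent 4. Two steps appear to be new. One shows that small gradient errors restore triangle scaling along the trajectory. The other is a second energy that makes those errors small enough.

Our results concern entropic methods with fixed $\beta$. They do not say that these are the fastest solvers for (1.1). For example, Euclidean descent methods converge linearly on problems of this type [14], at an instance-dependent rate.

Section 2 fixes the setting. Section 3 gives the algorithm and its uniform rate. Section 4 determines the rate on a fixed instance, and Section 5 contains examples.

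## 2 Notation and preliminaries

Products, quotients, powers, $\exp$ and $\log$ of vectors act entrywise, and $|\cdot|$ is the Euclidean norm. We write $D(x,y)=\mathrm{KL}(x\mid y)$. For a convex function $g$,
$$D_g(p,q)=g(p)-g(q)-\langle\nabla g(q),p-q\rangle .$$
By the log-sum inequality, passing to marginals does not increase $D$.

Let $\psi(t)=e^{-t}-1+t$, so that $D(y,ye^{-t})=\langle y,\psi(t)\rangle$. For bounded $t$, both $D(y,ye^{-t})$ and $D(ye^{-t},y)$ are comparable to $\langle y,t^2\rangle$. The function $\psi(t)/t^2=\int_0^1(1-u)e^{-ut}\,du$ is decreasing, equals $1/2$ at $0$, and is less than $1$ at $-1$. Hence

$$\psi(\eta t)\le2\eta^2\psi(t)\qquad\text{if }\eta\ge1\text{ and }\eta t\ge-1.\tag{2.1}$$

We work with a class of problems of the type studied by Luo and Tseng [14].

**Assumption A.** The objective is $f(x)=\langle c,x\rangle+g(Mx)$ on $\mathbb R^d_+$. The function $g$ is closed and convex, and is $C^3$ with positive definite Hessian on $\Omega=\operatorname{int}\operatorname{dom}g$. The set $X^*$ of minimizers is nonempty and bounded. Finally, $Mx\in\Omega$ whenever $x>0$ or $x\in X^*$.

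The assumption holds, for any $c$, when

$$g(\mu)=\sum_j w_j\,\mathrm{KL}(\mu_j\mid\bar\mu_j),\qquad w,\bar\mu>0,\qquad M\ge0\text{ has no zero row or column}.\tag{2.2}$$

Indeed, $f$ is then superlinear. A minimizer has $Mx>0$ because $t\log t$ has slope $-\infty$ at $0$. Problem (1.1) is the case $MP=(P\mathbf 1_m,P^T\mathbf 1_n)$.

Assumption A is in force from now on. By strict convexity, $Mx$ takes a single value $\mu^*$ on $X^*$. The reduced cost $s=c+M^T\nabla g(\mu^*)$ satisfies $s\ge0$, and $\langle s,x\rangle=0$ on $X^*$. Therefore

$$F(x):=f(x)-\min f=\langle s,x\rangle+D_g(Mx,\mu^*),\tag{2.3}$$

and $X^*=\{x\ge0: Mx=\mu^*,\ \langle s,x\rangle=0\}$. Let $S$ be the union of the supports of all minimizers. Then $s_S=0$.

**Definition 2.1.** The problem is *degenerate* if $s_i=0$ for some $i\notin S$, that is, if it has no strictly complementary solution.

Fix a starting point $x^0>0$. For UOT it is the all-ones matrix. Let $x^*$ minimize $D(\cdot,x^0)$ over $X^*$, and put $E_0=D(x^*,x^0)$. The infinite slope of $t\log t$ at $0$ forces $x^*$ to have support exactly $S$. With $M_S$ denoting the columns of $M$ indexed by $S$, the Lagrange condition is

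$$\log(x_S^*/x_S^0)\in\operatorname{range}M_S^T.\tag{2.4}$$

Fix a closed ball $\mathcal B\subset\Omega$ with center $\mu^*$ and radius $r$. A constant is called *uniform* if it depends only on:

- $\beta$, $M$, $x^0$ and $r$;
- upper and lower bounds for $\nabla^2g$ on $\mathcal B$;
- upper bounds for $|s|$, for $E_0$, and for $|x|$ on the bounded set $\{F\le\beta E_0\}$.

For UOT these are controlled by $n,m,\beta,\lambda_1,\lambda_2$ and bounds on $C,\log a,\log b$. The upper bounds on plans follow from $C\ge0$ and $\min f\le f(0)$. The inequality $s\ge0$ then bounds $\mu^*$ away from zero, and we take $r=\frac12\min_j\mu_j^*$.

The symbol $\lesssim$ hides a uniform constant unless stated otherwise.

**Lemma 2.2.** If $|p-\mu^*|\le r/2$ and $q\in\Omega$, then
$$\min\{D_g(p,q),D_g(q,p)\}\gtrsim\min\{|p-q|,r/2\}^2,\qquad |\nabla g(q)-\nabla g(\mu^*)|\lesssim1+D_g(\mu^*,q).$$
Moreover, when $x>0$ and $F(x)$ is small enough,
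$$\operatorname{dist}(x,X^*)\lesssim|Mx-\mu^*|+\langle s,x\rangle\lesssim\sqrt{F(x)},\tag{2.5}$$
where the constant in (2.5) depends on the instance.

*Proof.* Both divergences increase as $q$ moves away from $p$ along a ray, and $g$ is strongly convex on $\mathcal B$. This gives the first bound.

For the second, let $u=\nabla g(q)-\nabla g(\mu^*)\ne0$ and $q'=\mu^*+ru/|u|$. The three points identity gives
$$0\le D_g(q',q)=D_g(q',\mu^*)+D_g(\mu^*,q)-r|u|.$$

Hoffman's theorem [15] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. This is the first inequality in (2.5). The second follows from (2.3) and the first bound. ∎

## 3 AIBPUOT with backtracking

### 3.1 The algorithm

An *admissible step* from $y>0$ consists of a point $\xi\in\Omega$ and vectors $G,x^+$ such that

$$G=c+M^T\nabla g(\xi),\qquad x^+=ye^{-G/\beta},\qquad \nu:=D_g(Mx^+,\xi)\le\beta D(x^+,y).\tag{3.1}$$

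Then $G$ is a $\nu$-subgradient of $f$ at $x^+$. Thus (3.1) is the inexactness condition of [1] with a relative tolerance. The exact proximal point is positive and is admissible with $\xi=Mx^+$.

**Algorithm 1.** Set $z^0=x^0$ and $A_0=0$. For $k=0,1,2,\dots$, try $\tau=1,2,4,\dots$ in turn:

1. Let $\alpha$ be the larger of $1/\beta$ and the positive root of $\tau\beta\alpha^2=A_k+\alpha$.
2. Set $\theta=\alpha/(A_k+\alpha)$ and $y=(1-\theta)x^k+\theta z^k$.
3. Compute an admissible step $(\xi,G,x^+)$ from $y$.
4. Accept the trial if
$$\langle z^k,\psi(\alpha G)\rangle\le\beta\,\big\langle \alpha z^k+\tfrac12A_kx^k,\ \psi(G/\beta)\big\rangle.\tag{3.2}$$

Denote the first accepted values by $\tau_k,\alpha_k,\theta_k,y^k,\xi_k,G_k$, and set
$$x^{k+1}=x^+,\qquad z^{k+1}=z^ke^{-\alpha_kG_k},\qquad A_{k+1}=A_k+\alpha_k.$$

We have $z^{k+1}=z^k(x^{k+1}/y^k)^{\beta\alpha_k}$, and $\beta\alpha_k=1/(\tau_k\theta_k)$ whenever $\alpha_k>1/\beta$. So this is (1.2) with $\gamma=2$.

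The test (3.2) always holds when $\alpha=1/\beta$, so the backtracking ends. Every trial satisfies

$$\beta\alpha^2\le A_k+\alpha\le\tau\beta\alpha^2,\qquad \frac k\beta\le A_k\le\frac{k^2}\beta,\qquad \theta^2\le\frac1{\beta(A_k+\alpha)}\le\frac1{k+1}.\tag{3.3}$$

The upper bound on $A_k$ follows from $\sqrt{A_{k+1}}-\sqrt{A_k}\le\alpha_k/\sqrt{A_{k+1}}\le\beta^{-1/2}$.

For UOT, step 3 is carried out by the Scaling algorithm. Given $Y>0$, put $K=Y\odot e^{-C/\beta}$ and start from $v=(b/Y^T\mathbf 1)^{\lambda_2/\beta}$. Alternate the half-sweeps
$$u\leftarrow\Big(\frac a{Kv}\Big)^{\frac{\lambda_1}{\lambda_1+\beta}},\qquad v\leftarrow\Big(\frac b{K^Tu}\Big)^{\frac{\lambda_2}{\lambda_2+\beta}}.$$
After each one, set $P^+=\operatorname{Diag}(u)K\operatorname{Diag}(v)$ and $\xi=(au^{-\beta/\lambda_1},\,bv^{-\beta/\lambda_2})$. The equalities in (3.1) then hold. We stop as soon as the inequality holds too.

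**Lemma 3.1.** Suppose that $\|\log(Y\mathbf 1/a)\|_\infty$ and $\|\log(Y^T\mathbf 1/b)\|_\infty$ are at most $\Gamma$. Then the number of half-sweeps is bounded in terms of $\beta,\lambda_1,\lambda_2,\|C\|_\infty$ and $\Gamma$ alone. If $\beta\ge\lambda_2$, one half-sweep suffices.

*Proof.* Constants in this proof depend only on the listed quantities. Let $\Pi^0=Y$, and let $\Pi^\ell,\xi^\ell,G^\ell,\nu_\ell$ be the values after $\ell$ half-sweeps. Put
$$\lambda=\max\{\lambda_1,\lambda_2\},\quad \kappa=\frac\lambda{\lambda+\beta},\quad J(p,q)=D(p,q)+D(q,p),\quad J_\ell=J(\Pi^\ell,\Pi^{\ell-1}).$$

The block of $\xi^\ell$ that was just updated equals the corresponding marginal of $\Pi^\ell$. The other block equals the corresponding marginal of $\Pi^{\ell-1}$. Hence $\nu_\ell\le\lambda J_\ell$ and $\nu_1\le\lambda_2D(\Pi^1,Y)$. This proves the last claim.

For $\ell\ge1$, let $\pi^j$ be the marginal of $\Pi^j$ on the side updated in half-sweep $\ell+1$. The update gives $\pi^{\ell+1}=(\pi^{\ell-1})^{\kappa'}(\pi^\ell)^{1-\kappa'}$ with $0<\kappa'\le\kappa$. Therefore
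$$J_{\ell+1}=J(\pi^{\ell+1},\pi^\ell)\le\kappa J(\pi^{\ell-1},\pi^\ell)\le\kappa J_\ell.$$

With $\Gamma'=\Gamma+\|C\|_\infty/\beta$, a row update gives $\|\log u\|_\infty\le\kappa(\Gamma'+\|\log v\|_\infty)$, and similarly for a column update. Both norms therefore stay at most $\lambda\Gamma'/\beta$. It follows that $D(\Pi^\ell,\Pi^j)$ is comparable to $\|\log(\Pi^\ell/\Pi^j)\|_Y^2$, where $\|H\|_Y^2=\langle Y,H^2\rangle$. The same holds for the marginals.

Since $\nabla f(Y)-G^\ell=M^T(\nabla g(MY)-\nabla g(\xi^\ell))$ and $G^\ell=\beta\log(Y/\Pi^\ell)$, we get
$$\|\nabla f(Y)\|_Y^2\lesssim D(\Pi^\ell,Y)+D(\Pi^{\ell-1},Y)\lesssim D(\Pi^\ell,Y)+J_\ell .$$
Also $\langle\nabla f(Y)-G^1,Y-\Pi^1\rangle=\lambda_1J(Y\mathbf 1,\Pi^1\mathbf 1)\ge0$, so
$$\beta J_1=\langle G^1,Y-\Pi^1\rangle\le\langle\nabla f(Y),Y-\Pi^1\rangle\lesssim\|\nabla f(Y)\|_Y\sqrt{J_1}.$$
Together these give $J_1\lesssim D(\Pi^\ell,Y)+\kappa^{\ell-1}J_1$. Once $\ell$ exceeds a constant, the last term can be absorbed, and $\nu_\ell\le\lambda\kappa^{\ell-1}J_1\le\beta D(\Pi^\ell,Y)$. ∎

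### 3.2 Convergence analysis

Write
$$\mu_k=Mx^k,\qquad \omega_k=G_k-s=M^T(\nabla g(\xi_k)-\nabla g(\mu^*)),\qquad E_k=A_kF(x^k)+D(x^*,z^k).$$

**Lemma 3.2 (descent of the energy).** For all $k\ge0$,
$$E_{k+1}\le E_k-\tfrac\beta2A_k\langle x^k,\psi(G_k/\beta)\rangle-A_kD_g(\mu_k,\xi_k)-\alpha_kD_g(\mu^*,\xi_k).\tag{3.4}$$
Consequently $x^k,z^k,G_k$ are uniformly bounded. There is a uniform $k_0\ge3$ such that
$$|\mu_k-\mu^*|+|\xi_k-\mu_k|\lesssim A_k^{-1/2}\quad(k\ge k_0),\qquad \|\omega_k\|_\infty\lesssim A_{k+1}^{-1/2}\quad(k\ge0).\tag{3.5}$$

*Proof.* For an admissible step, the function $x\mapsto f(x)-D_g(Mx,\xi)$ is affine with gradient $G$. Hence
$$f(x^+)-f(x)=\langle G,x^+-x\rangle+\nu-D_g(Mx,\xi).$$
We have $\langle G,y-x^+\rangle=\beta D(x^+,y)+\beta D(y,x^+)$. So (3.1) gives
$$f(x^+)-f(x)\le\langle G,y-x\rangle-\beta\langle y,\psi(G/\beta)\rangle-D_g(Mx,\xi).\tag{3.6}$$
Apply this to $x=x^k$ with weight $A_k$ and to $x=x^*$ with weight $\alpha_k$. Add the identity
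$$D(x^*,z^{k+1})-D(x^*,z^k)=-\alpha_k\langle G_k,z^k-x^*\rangle+\langle z^k,\psi(\alpha_kG_k)\rangle.$$
The terms linear in $G_k$ cancel, because $A_{k+1}y^k=A_kx^k+\alpha_kz^k$. The test (3.2) now gives (3.4).

Thus $E_k$ and each term subtracted in (3.4) are at most $E_0$. This bounds $z^k$. It bounds $x^k$ because $F(x^k)\le\beta E_0$ for $k\ge1$. Since $D_g(\mu^*,\xi_k)\le\beta E_0$, Lemma 2.2 bounds $G_k$.

Both $D_g(\mu_k,\mu^*)$ and $D_g(\mu_k,\xi_k)$ are at most $E_0/A_k$. Lemma 2.2 therefore gives (3.5) for $k\ge k_0$, where $A_{k+1}\le2A_k$. For $k<k_0$, both $\omega_k$ and $A_{k+1}$ are uniformly bounded. ∎

Triangle scaling with $\gamma=2$ breaks down where $z^k$ is much larger than $x^k$. The next lemma controls this ratio by the gradient errors. Put
$$r_{k,i}=\frac{z_i^k}{x_i^k},\qquad\rho_k=\max\{1,\max_ir_{k,i}\},\qquad B_k=1+\max_{j<k}A_{j+1}\|\omega_j\|_\infty,\qquad B_0=1.$$

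**Lemma 3.3.** For all $k\ge0$,
$$\tau_k\lesssim\rho_k\lesssim B_k\lesssim1+\sqrt{A_k}.\tag{3.7}$$
Every trial at step $k$ satisfies $\theta\rho_k\lesssim1$ and $y\lesssim x^k$ entrywise.

*Proof.* The last inequality in (3.7) follows from (3.5). The updates give
$$r_{j+1,i}=e^{-(\alpha_j-1/\beta)G_{j,i}}\,\frac{r_{j,i}}{1+\theta_j(r_{j,i}-1)}.\tag{3.8}$$
Since $s\ge0$ and $\alpha_j\ge1/\beta$, the exponential is at most $\exp(\alpha_j\|\omega_j\|_\infty)$. By (3.3) and (3.5), $\alpha_j\|\omega_j\|_\infty\lesssim1$. So for $j<k$ the exponential is at most $1+c_1\theta_jB_k$, with $c_1$ uniform.

The fraction in (3.8) is nondecreasing in $r_{j,i}$. Hence the bound $r_{j,i}\le1+c_1B_k$, which holds for $j=0$, passes from $j$ to $j+1$ for every $j<k$. This proves $\rho_k\lesssim B_k$. Then (3.3) gives $\theta\rho_k\lesssim1$, and so $y\le(1+\theta\rho_k)x^k\lesssim x^k$.

It remains to show that every rejected $\tau$ satisfies $\tau\lesssim\rho_k$. A rejected trial has $\alpha>1/\beta$, and so $\tau\beta\alpha^2=A_k+\alpha$. This gives $\tau\le\beta A_k+1\le k^2+1$, which suffices for $k<k_0$.

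Let $k\ge k_0$, enlarging the uniform constant $k_0$ if necessary. Then
$$|My-\mu^*|\lesssim|\mu_k-\mu^*|+\theta\lesssim A_k^{-1/2},\qquad\langle s,y\rangle\lesssim\langle s,x^k\rangle\lesssim A_k^{-1}.$$
So $F(y)\lesssim1/A_k$. Inequality (3.6) with $x=y$ gives $D_g(My,\xi)\le F(y)$. Lemma 2.2 then gives $\|G-s\|_\infty\lesssim A_k^{-1/2}$.

Since $\tau\beta\alpha^2\le2A_k$, it follows that $\alpha G\ge-1$ once $\tau$ exceeds a uniform constant. For such $\tau$, (2.1) yields
$$\langle z^k,\psi(\alpha G)\rangle\le2\beta^2\alpha^2\rho_k\langle x^k,\psi(G/\beta)\rangle\le\frac{4\rho_k}\tau\,\beta A_k\langle x^k,\psi(G/\beta)\rangle .$$
The trial can therefore be rejected only if $\tau<8\rho_k$. ∎

A single $\rho_k$ may be large, but its weighted average is bounded. This gives the uniform rate.

**Theorem 3.4.** Under Assumption A, Algorithm 1 satisfies, for every $\beta>0$ and $N\ge2$,
$$F(x^N)\le\frac{D(x^*,x^0)}{A_N}\le\frac{\beta D(x^*,x^0)}N\qquad\text{and}\qquad F(x^N)\lesssim\frac{\log^2N}{N^2}.$$
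For (1.1), the last constant depends only on $n,m,\beta,\lambda_1,\lambda_2$ and bounds on $C,\log a,\log b$.

*Proof.* The first claim follows from (3.3) and (3.4). For the second, put $\Sigma=\sum_{k=1}^{N-1}A_{k+1}^{-1/2}$. We have
$$\sum_{k=1}^{N-1}\theta_k\le\log(A_N/A_1)\le2\log N.$$

Choose a uniform $c_2$ with $\|\omega_k\|_\infty\le c_2A_{k+1}^{-1/2}$, and fix a coordinate $i$. The indices $1\le k<N$ with $s_i\le c_2A_{k+1}^{-1/2}$ form an initial segment $1\le k<t$, possibly empty.

On this segment $G_{k,i}\le2c_2A_{k+1}^{-1/2}$. Moreover
$$A_{k+1}x_i^{k+1}=(A_kx_i^k+\alpha_kz_i^k)\,e^{-G_{k,i}/\beta}\ge A_kx_i^k\,(1+\theta_kr_{k,i})\,e^{-G_{k,i}/\beta}.\tag{3.9}$$
Take logarithms and sum. Using $\theta_kr_{k,i}\lesssim1$, $x_i^t\lesssim1$ and $x_i^1\gtrsim1$, we obtain
$$\sum_{1\le k<t}\theta_kr_{k,i}\lesssim\log N+\Sigma.$$

For $t\le k<N$ we have $G_{k,i}\ge0$. Put $\bar r_k=\max\{1,r_{k,i}\}$. Then (3.8) gives $\bar r_{k+1}\le\bar r_k/(1+\theta_k(\bar r_k-1))$. Taking logarithms and summing again,
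$$\sum_{t\le k<N}\theta_k(\bar r_k-1)\lesssim\log\bar r_t\lesssim\log N.$$

Adding these bounds over all coordinates gives $\sum_{k=1}^{N-1}\theta_k\rho_k\lesssim\log N+\Sigma$. By (3.3) and (3.7), $A_{k+1}^{-1}\le\beta\tau_k\theta_k^2\lesssim\rho_k\theta_k^2$. The Cauchy–Schwarz inequality now gives
$$\Sigma^2\lesssim\Big(\sum_k\theta_k\Big)\Big(\sum_k\theta_k\rho_k\Big)\lesssim\log N\,(\log N+\Sigma).$$
Hence $\Sigma\lesssim\log N$. Since $\Sigma\ge(N-1)A_N^{-1/2}$, we conclude that $A_N\gtrsim N^2/\log^2N$. ∎

## 4 The exact rate on a fixed instance

In this section constants may depend on the instance, and estimates are for all sufficiently large $k$. By (3.3) and (3.7), $\alpha_k\gtrsim A_{k+1}^{1/4}\gtrsim k^{1/4}$. In particular,

$$\alpha_k\to\infty,\qquad\sum_{k\ge1}\frac1{A_k}<\infty.\tag{4.1}$$

### 4.1 A second energy

The following computation is only motivation. For $f(x)=x^2/2$ on $x\ge0$, the continuous version of the method in the time variable $A$ is $(Ax)'=z$, $z'=-zx$. The quantity $A(Ax^2/2+z)-Ax$ is conserved. This suggests multiplying $E_k$ by $A_k$ and subtracting a multiple of the rescaled mass outside $S$.

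Accordingly, put
$$V_k=A_kE_k,\qquad W_k=A_k\|x^k_{S^c}\|_1,$$
$$p_k=\mu_k-\mu^*,\qquad\delta_k=\xi_k-\mu_k,\qquad\Delta_k=\langle x^k,G_k^2\rangle+|\delta_k|^2.$$
Minimizers vanish outside $S$, so (2.5) gives
$$A_k^2|p_k|^2+W_k^2\lesssim A_k^2F(x^k)\le V_k.\tag{4.2}$$
Since $G_k$ is bounded, (3.4) gives a constant $c_0>0$ with
$$E_{k+1}\le E_k-c_0A_k\Delta_k-\alpha_kD_g(\mu^*,\xi_k).\tag{4.3}$$
From $y^k\lesssim x^k$ and (3.1) we also get
$$|x_i^{k+1}-y_i^k|\lesssim x_i^k|G_{k,i}|,\qquad|x^{k+1}-y^k|^2+|\mu_{k+1}-\xi_k|^2\lesssim\Delta_k.\tag{4.4}$$
For the last term, use $|\mu_{k+1}-\xi_k|^2\lesssim D_g(\mu_{k+1},\xi_k)\le\beta D(x^{k+1},y^k)\lesssim\langle x^k,G_k^2\rangle$.

**Lemma 4.1.** We have $D(x^*,z^k)\lesssim\|z^k_{S^c}\|_1+|p_k|^2+\Delta_k/\theta_k^2$.

*Proof.* Since $D(x^*,z^k)\le E_0$, the entries of $z_S^k$ are bounded above and away from zero. Since $s_S=0$, each $(G_j)_S$ lies in the range of $M_S^T$. By (2.4) we may therefore write $\log(z_S^k/x_S^*)=M_S^Tu$ with $|u|\lesssim|z_S^k-x_S^*|$. Then
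$$|z_S^k-x_S^*|^2\lesssim\langle z_S^k-x_S^*,\log(z_S^k/x_S^*)\rangle=\langle M_S(z_S^k-x_S^*),u\rangle .$$
It follows that $|z_S^k-x_S^*|\lesssim|Mz^k-\mu^*|+\|z^k_{S^c}\|_1$. As $z^k$ is bounded,
$$D(x^*,z^k)\lesssim\|z^k_{S^c}\|_1+|Mz^k-\mu^*|^2.$$
Finally,
$$Mz^k-\mu^*=p_k+\theta_k^{-1}\big[M(y^k-x^{k+1})+(\mu_{k+1}-\xi_k)+\delta_k\big],$$
and (4.4) bounds the squared norm of the bracket by a multiple of $\Delta_k$. ∎

**Lemma 4.2.** We have $\sup_kV_k<\infty$ and $\sum_kA_k^2\Delta_k<\infty$.

*Proof.* Here $K$ denotes a constant that may change from line to line. Since $V_{k+1}-V_k=A_{k+1}(E_{k+1}-E_k)+\alpha_kE_k$, inequality (4.3) gives
$$V_{k+1}-V_k\le-c_0A_k^2\Delta_k+\underbrace{\alpha_kA_k\big(F(x^k)-D_g(\mu^*,\xi_k)\big)}_{\mathrm I_k}+\underbrace{\alpha_kD(x^*,z^k)}_{\mathrm{II}_k}.\tag{4.5}$$

*The term $\mathrm I_k$.* If $s_i>0$, then $G_{k,i}\ge s_i/2$ for large $k$. From then on, $\max\{x_i^k,z_i^k\}$ is multiplied by at most $e^{-s_i/(2\beta)}$ at each step. Since $\alpha_kA_k\lesssim k^3$, the sequence $\varepsilon_k=\alpha_kA_k\langle s,x^k\rangle$ is summable.

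Let $H=\nabla^2g(\mu^*)$. Taylor expansion gives
$$D_g(\mu_k,\mu^*)=\tfrac12\langle p_k,Hp_k\rangle+O(|p_k|^3),$$
$$D_g(\mu^*,\xi_k)=\tfrac12\langle p_k+\delta_k,H(p_k+\delta_k)\rangle+O(|p_k+\delta_k|^3).$$
The terms quadratic in $p_k$ cancel. By (2.3),
$$\mathrm I_k\le\varepsilon_k+K\alpha_kA_k\big(|p_k||\delta_k|+|p_k|^3+|\delta_k|^3\big).$$
We have $\alpha_k^2\lesssim A_k$, so $\alpha_k(|p_k|+|\delta_k|)\lesssim1$ by (3.5). With (4.2), the three terms are bounded by multiples of
$$\sqrt{V_k/A_k}\cdot A_k\sqrt{\Delta_k},\qquad V_k/A_k,\qquad A_k\Delta_k,$$
respectively. Young's inequality and $A_k\to\infty$ give
$$\mathrm I_k\le\varepsilon_k+K\frac{V_k}{A_k}+\frac{c_0}4A_k^2\Delta_k.\tag{4.6}$$

*The term $\mathrm{II}_k$.* By Lemma 4.1 and (4.2), there is a fixed constant $K_1$ with
$$\mathrm{II}_k\le K_1\alpha_k\|z^k_{S^c}\|_1+K\frac{V_k}{A_k}+\frac K{\alpha_k}A_k^2\Delta_k.$$
Sum the identity $\alpha_kz^k=A_{k+1}y^k-A_kx^k$ over $S^c$. By (4.4) and the Cauchy–Schwarz inequality,
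$$
\begin{aligned}
\alpha_k\|z^k_{S^c}\|_1&=W_{k+1}-W_k+A_{k+1}\sum_{i\notin S}(y_i^k-x_i^{k+1})\\
&\le W_{k+1}-W_k+K\sqrt{W_k/A_k}\cdot A_k\sqrt{\Delta_k}.
\end{aligned}
$$
Now use Young's inequality, $W_k\lesssim1+V_k$ and $\alpha_k\to\infty$. This gives
$$\mathrm{II}_k\le K_1(W_{k+1}-W_k)+K\frac{1+V_k}{A_k}+\frac{c_0}4A_k^2\Delta_k.\tag{4.7}$$

*Conclusion.* Since $W_k\lesssim\sqrt{V_k}$, there is a constant $K_2$ such that
$$U_k:=V_k-K_1W_k+K_2\ge\tfrac12(1+V_k).$$
Inserting (4.6) and (4.7) into (4.5) yields
$$U_{k+1}+\frac{c_0}2A_k^2\Delta_k\le\Big(1+\frac K{A_k}\Big)U_k+\varepsilon_k.$$
By (4.1), $U_k$ is bounded, and hence so is $V_k$. Summing the same inequality gives the second claim. ∎

### 4.2 Convergence rate

**Theorem 4.3.** Let Assumption A hold, as it does for every instance of (1.1), and let $\beta>0$. Algorithm 1 has the following properties, with constants that depend on the instance.

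1. The sequence $\tau_k$ is bounded, $x^N\to x^*$, and
$$f(x^N)-\min f=O(N^{-4}),\qquad\operatorname{dist}(x^N,X^*)=O(N^{-2}).$$
2. If the problem is degenerate, then $f(x^N)-\min f=\Theta(N^{-4})$.
3. If it is not degenerate, then $f(x^N)-\min f=O(q^N)$ for some $q<1$.

*Proof.* (1) By Lemma 4.2 and (4.2),
$$A_{k+1}\|\omega_k\|_\infty\lesssim A_k(|p_k|+|\delta_k|)\lesssim1.\tag{4.8}$$
So $B_k$ is bounded, and Lemma 3.3 shows that $\rho_k$ and $\tau_k$ are bounded. Then (3.3) gives $\alpha_k^2\gtrsim A_{k+1}$, and hence
$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{\alpha_k}{2\sqrt{A_{k+1}}}\gtrsim1.$$
Thus $A_N\gtrsim N^2$ and $F(x^N)\le V_N/A_N^2\lesssim N^{-4}$. The distance bound follows from (2.5).

Next, $D(x^*,z^k)\le V_k/A_k\to0$, so $z^k\to x^*$. We have
$$A_Nx^N=\sum_{k<N}\alpha_kz^k+\sum_{k<N}A_{k+1}(x^{k+1}-y^k).$$
By (4.4) and Lemma 4.2, the terms of the second sum are bounded. That sum is therefore $O(N)=o(A_N)$, and $x^N\to x^*$.

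(2) Choose $i\notin S$ with $s_i=0$. Then $G_{k,i}=\omega_{k,i}$, which is absolutely summable by (4.8). By (3.9), $A_kx_i^k$ is bounded away from zero for $k\ge1$. Hence (2.5) and (3.3) give
$$F(x^N)\gtrsim(x_i^N)^2\gtrsim A_N^{-2}\gtrsim N^{-4}.$$

(3) Now $s_i>0$ for every $i\notin S$. Since $x_S^k\to x_S^*>0$ and $G_k\to s$,
$$|(\omega_k)_S|^2+\|x^k_{S^c}\|_1+|\delta_k|^2\lesssim\Delta_k.$$
Let $\bar x$ be the point of $X^*$ nearest to $x^k$. By (2.5), $|x^k-\bar x|\lesssim|p_k|+\Delta_k$. Strong convexity of $g$ on $\mathcal B$ gives
$$|p_k|^2\lesssim\langle\nabla g(\mu_k)-\nabla g(\mu^*),p_k\rangle=\langle\omega_k,x^k-\bar x\rangle+O(|\delta_k||p_k|).$$
Split the inner product into $S$ and $S^c$. Since $\omega_k$ and $\Delta_k$ are bounded, we get $|p_k|^2\lesssim\sqrt{\Delta_k}\,|p_k|+\Delta_k$. Thus $|p_k|^2\lesssim\Delta_k$, and $F(x^k)\lesssim\Delta_k$ by (2.3).

The proof of (1) gave $z^k\lesssim x^k$ and $\theta_k^{-2}\lesssim A_k$. So Lemma 4.1 yields $D(x^*,z^k)\lesssim A_k\Delta_k$. Together with (4.3),
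$$E_k\lesssim A_k\Delta_k\lesssim E_k-E_{k+1}.$$
Hence $E_k$ decays geometrically, and so does $F(x^k)$. ∎

**Corollary 4.4.** For (1.1), Algorithm 1 with the inner loop of Section 3.1 reaches objective error $\epsilon\le1/2$ within

- $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ Scaling sweeps, with a uniform constant;
- $O(\epsilon^{-1/4})$ Scaling sweeps, with a constant that depends on the instance.

*Proof.* For $k\ge k_0$, every trial has $My\in\mathcal B$, by the estimate on $|My-\mu^*|$ in the proof of Lemma 3.3. For $k<k_0$, the vectors $\log x^k$ and $\log z^k$ are uniformly bounded. So Lemma 3.1 bounds the number of sweeps per trial by a uniform constant. Step $k$ makes $1+\log_2\tau_k$ trials. This number is uniformly $O(\log(k+2))$ by (3.7), and it is bounded on each instance. Apply Theorems 3.4 and 4.3. ∎

**Remark 4.5.** As in [1], one may carry $\tau$ over from one step to the next and never decrease it. The proof of Lemma 3.3 then gives $\tau_k\lesssim\max_{j\le k}\rho_j\lesssim B_k$. Section 4 uses no other bound on $\tau_k$ to prove Theorem 4.3. So that theorem holds for this variant too, and $\tau$ is doubled only finitely often.

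## 5 Examples

### 5.1 Sharpness and other parameter rules

Degenerate instances exist already for $n=m=2$. Take $a=b=(1,1)$ and $C=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$. The identity matrix is the only minimizer and $s=C$, so the entry $(1,2)$ is degenerate.

The next proposition concerns the recursion of Algorithm 1 with exact proximal steps and arbitrary $\theta_k\in[0,1]$ and $\alpha_k>0$. Bounded $\alpha_k$ covers IBPUOT and every rule that caps the exponent in (1.2).

**Proposition 5.1.** Let $T_N=\sum_{k<N}\max\{\alpha_k,1/\beta\}$.

1. Take $a=b=(1,1)$ and $C=\epsilon\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with $0<\epsilon\le1$. If $\epsilon T_N\le1$, then $F(P^N)\ge c\,\epsilon$, where $c>0$ depends only on $\lambda_1+\lambda_2$.
2. If the $\alpha_k$ are bounded, then $\limsup_kk^2F(x^k)>0$ on every degenerate instance.

*Proof.* (1) By symmetry all iterates have the form $\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)$, and $G_{12}-G_{11}=\epsilon$. By induction, the ratio $q/p$ is at least $e^{-\epsilon T_k}$ for both $P^k$ and $Z^k$. For $P^N$ we thus have $q\ge p/e$, and
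$$F(P^N)=2\epsilon q+2(\lambda_1+\lambda_2)\,\mathrm{KL}(p+q\mid1).$$
The first term gives the claim if $p+q\ge1/2$. The second gives it otherwise.

(2) Suppose that $F(x^k)=o(k^{-2})$, and choose $i\notin S$ with $s_i=0$. Since $\xi_k=\mu_{k+1}$, we have $|G_{k,i}|=o(1/k)$. One step multiplies $\min\{x_i^k,z_i^k\}$ by at least $\exp(-\max\{\alpha_k,1/\beta\}|G_{k,i}|)$. Hence $x_i^k\ge k^{-o(1)}$, which contradicts (2.5). ∎

For Algorithm 1 we have $T_N\le N^2/\beta$. Taking $\epsilon=\beta/N^2$ shows that Theorem 3.4 is sharp up to the logarithms, and that the constants in Theorem 4.3 cannot be uniform. For bounded $\alpha_k$, the same family gives a uniform lower bound of order $1/N$.

A constant $\tau$ does not cap the exponent, but it loses the energy estimate.

**Proposition 5.2.** Run AIBPUOT as in [1, Algorithm 2], with exact steps, any $\gamma>1$ and any fixed positive values of $\tau,\sigma,\beta$. There are $\lambda_1,\lambda_2$ and $N$ such that, on the $1\times1$ instances with $C=0$ and $a=b=e^\Lambda$,
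$$\frac{F(P^N)}{F(P^0)+D(P^*,P^0)}\to\infty\qquad\text{as }\Lambda\to\infty.$$

*Proof.* The weights $\theta_k\in(0,1)$ do not depend on the data and decrease to $0$. So the exponents $\eta_k=\theta_k^{1-\gamma}/\tau$ increase to infinity. Put $q=\beta/(\beta+\lambda_1+\lambda_2)$, which may be any number in $(0,1)$. The proximal step is $\log(P^{k+1}/a)=q\log(Y^k/a)$.

For fixed $k$, the quantities $\Lambda^{-1}\log(P^k/a)$ and $\Lambda^{-1}\log(Z^k/a)$ converge to limits $\chi_k$ and $\zeta_k$. They satisfy $\chi_0=\zeta_0=-1$ and
$$w_k=\max\{\chi_k,\zeta_k\},\qquad\chi_{k+1}=qw_k,\qquad\zeta_{k+1}=\zeta_k-(1-q)\eta_kw_k.$$
On each of its finitely many branches, $\zeta_k$ is a polynomial in $q$ that equals $-1$ at $q=1$. We can therefore choose $q$ near $1$ so that no $\zeta_k$ vanishes and $(1-q)\sum_k\eta_kq^k>1$.

Suppose that $\zeta_k<0$ for all $k$. If $\zeta_k\le\chi_k$ always holds, then $w_k=-q^k$, and $\zeta_k$ becomes positive by the choice of $q$. Otherwise let $k$ be the first index with $\zeta_k>\chi_k$. This forces $\eta_{k-1}>1$. By induction, for all $j\ge k$ we have $\zeta_j>\chi_j$ and $\zeta_{j+1}=(1-(1-q)\eta_j)\zeta_j$. This is positive for large $j$. Both cases are contradictory.

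So some $\zeta_k$ is positive, and $\chi_N>0$ for $N=k+1$. Then $F(P^N)\ge e^{(1+\chi_N-o(1))\Lambda}$, while the denominator is $O(\Lambda e^\Lambda)$. ∎

### 5.2 Explicit steps and channel capacity

In the setting (2.2), the choice $\xi=My$ is admissible whenever $\beta\ge\max_i\sum_jw_jM_{ji}$, by the log-sum inequality. No inner loop is then needed. For UOT with $\lambda_1=\lambda_2$ and $\beta=\lambda_1+\lambda_2$, this step is the MM update of Chapel et al. [16].

For channel capacity, let $M$ be a column-stochastic matrix with no zero row. Let $I(\pi)$ be the mutual information of an input distribution $\pi$, and let $I^*=\max I$. Take
$$c_i=-\sum_jM_{ji}\log M_{ji},\qquad g(\mu)=\sum_j\mu_j(\log\mu_j-1),\qquad\beta=1.$$
This has the form (2.2) up to an additive constant. The explicit step is the unnormalized Blahut–Arimoto update [17, 18],
$$x_i^+=y_i\exp\Big(\sum_jM_{ji}\log\frac{M_{ji}}{(My)_j}\Big).$$

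**Corollary 5.3.** On every fixed finite channel, Algorithm 1 with this step satisfies
$$I^*-I\big(x^N/\|x^N\|_1\big)=O(N^{-4}),$$
using a bounded number of Blahut–Arimoto updates per iteration.

*Proof.* For $x=t\pi$ we have $f(x)=t\log t-t-tI(\pi)\ge-e^{I(\pi)}$, with equality at $t=e^{I(\pi)}$. Hence $F(x)\ge e^{I^*}-e^{I(\pi)}\ge I^*-I(\pi)$. Apply Theorem 4.3. ∎

## 6 Conclusion

With backtracking on $\tau$, the recursion of AIBPUOT accelerates for every fixed proximal parameter, although the KL divergence has triangle scaling exponent 1. Its error is $O(\log^2N/N^2)$ uniformly over bounded instances of a given size. On a fixed instance the error is either geometric or of exact order $1/N^4$, and strict complementarity decides which. We have not determined whether the logarithms are necessary, or how the best uniform constant depends on the dimension.
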